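# Test-time training on the query needs half as many steps

Claude

*Autonomous unpublished manuscript*

**Abstract.** Test-time training (TTT) spends gradient steps at inference in order to learn from a short context. Kuwataka and Suzuki showed that a softmax attention layer with TTT learns an even single-index polynomial in intrinsic dimension $r$ from $\tilde O(r^4)$ examples, using polynomially many steps. We determine, up to logarithmic factors, the shortest context that works for each fixed number $T$ of steps and each batch size $B$. If training ignores the test query, as their algorithm does, the answer is $r(r/B)^{1/T}$. If training may use the query, it is $r(r/B)^{1/(2T)}$. Thus the query doubles the value of each step, although it is unlabeled and independent of the task. Between the two thresholds, TTT can reach the noise level on its query while being unable to correlate with the feature vector. The lower bounds are unconditional and allow any pretraining, loss, optimizer and readout, in exact arithmetic.

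## 1 Introduction

In in-context learning (ICL), a frozen transformer predicts the label of a query from examples in its prompt. TTT inserts some parameter updates before the prediction (Sun et al., 2020; Akyürek et al., 2025). Its benefit was proved for linear regression by Gozeten et al. (2025).

Kuwataka and Suzuki (2025) treated nonlinear tasks $y\approx\sigma(\langle\beta,x\rangle)$, where both the feature vector $\beta$ and the polynomial link $\sigma$ change from prompt to prompt. Even links are the harder case in their theorem. Their result is an upper bound, and they list the balance between test-time computation and accuracy as a remaining issue. This is our first question:

> *Given a number of test-time steps and a batch size, how short can the context be?*

Their algorithm looks at the query only after training has ended. This seems harmless, because the query says nothing about $\beta$ or $\sigma$. Our second question is therefore:

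> *Can training on the query help nonetheless?*

### 1.1 Our contribution

We consider all procedures that access the context through forward and backward passes of an attention layer. A procedure is *query-aware* if training may depend on the query, and *query-blind* otherwise.

**Theorem 1.1 (Informal).** *For even polynomial links, the context length needed with $T$ steps of batch size $B$ is as follows.*

| | no further pass over the context | one final forward pass |
|---|---|---|
| query-blind | $r(r/B)^{1/T}$ | $r(r/B)^{1/(T+1)}$ |
| query-aware | $r(r/B)^{1/(2T)}$ | $r(r/B)^{1/(2T+1)}$ |

*A polylogarithmic factor below these lengths, no procedure asymptotically beats a constant prediction. Any diverging factor above them, an explicit procedure reaches the noise level.*

The theorem has three consequences.

- **TTT is separated from ICL.** The frozen layer needs $\tilde\Omega(r^2)$ examples, whatever its weights. One query-aware step with a bounded batch, followed by a forward pass, needs about $r^{4/3}$.
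- **The cost of self-distillation is determined.** One step achieves weak recovery only if the context length times the number of synthetic queries is $\tilde\Omega(r^2)$.
- **Recovering the feature vector is not the fastest route.** Accurate prediction is possible in half the steps that weak recovery requires.

### 1.2 Related works

**In-context learning and test-time training.** Oko et al. (2024) and Nishikawa et al. (2025) proved upper bounds for ICL of single-index models. Gu et al. (2026) compare kernel and feature learners by the replica method. Letey et al. (2026) show that a linear attention block uses only the linear Hermite component of the link. Wakayama (2026) studies few-step TTT as a spectral filter in a local linear model. To our knowledge, no earlier work gives a tight trade-off between steps and context length for nonlinear TTT.

**Even single-index models.** Spectral methods succeed with $O(r)$ examples (Mondelli and Montanari, 2019; Chen and Meka, 2020). Kovačević et al. (2026) show that $O(r)$ examples and $O(\log r)$ full-batch steps suffice for a truncated quadratic link. Celentano et al. (2020) bound the error of general first-order methods when the sample size is proportional to the dimension.

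**Matrix–vector queries.** The closest lower bounds are those of Simchowitz et al. (2017, 2018) for spiked Wigner matrices. They prove that the overlap with the spike grows at most geometrically, also with batches. Their 2017 detection bound has an unspecified exponent. We borrow their idea of truncating a likelihood round by round, and Lemma C.1 is a single-index analogue of their overlap bound. The query-aware bound needs the exact exponent for every batch size, which requires a different argument.

Our upper bound combines known ideas: label trimming (Chen and Meka, 2020), randomized block power iteration (Halko et al., 2011), and the fact that $T$ products with a symmetric matrix give its bilinear moments up to order $2T$ (Golub and Meurant, 2010). The main contribution is that no procedure improves on this combination.

## 2 Preliminaries and problem settings

**Notations.** $\Pi_V$ is the orthogonal projection onto $V$, and $\|\cdot\|$ is the Euclidean or operator norm. Limits are taken as $r\to\infty$. The context length $N$ and batch size $B$ may depend on $r$, while the number of rounds $k$ and the link distribution are fixed. The letter $C$ denotes constants that depend only on $k$. Tildes hide powers of $\log r$.

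### 2.1 Single index model

Let $\beta$ be uniform on $\mathbb S^{r-1}$, and independently let
$$x_1,\dots,x_N,x\overset{\text{i.i.d.}}{\sim}\mathcal N(0,I_r),\qquad y_i=\sigma(\langle\beta,x_i\rangle)+\zeta_i,\qquad \zeta_i\sim\mathrm{Unif}\{-\tau,\tau\}.$$
The matrix $X\in\mathbb R^{N\times r}$ has rows $x_i^\top$. Let $\mathcal S$ be the set of even polynomials $\sum_{i=1}^Pc_i\mathrm{He}_i/i!$ with $\sum c_i^2\le R_c$. The link is drawn from an arbitrary distribution on $\mathcal S\setminus\{0\}$.

The risk of a prediction $f$ of the query's label $y$ is $\mathcal R=\mathbb E|f-y|\ge\tau$. The best constant prediction, given the link, has risk
$$\mathcal R_0=\mathbb E_\sigma\min_{c\in\mathbb R}\mathbb E_{s\sim\mathcal N(0,1),\zeta}|\sigma(s)+\zeta-c|>\tau .$$

**Remark 2.1.** Kuwataka and Suzuki draw $\beta$ from an $r$-dimensional subspace of $\mathbb R^d$, which pretraining estimates. We regard that subspace as known. Our lower bounds then hold for every $d$ and any amount of pretraining, because the remaining coordinates are independent noise that a procedure can simulate.

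### 2.2 Student model

On an input $w$, their attention layer forms a vector $q=\Gamma w/\rho_0$, where $\rho_0$ is the temperature, and returns
$$g(q)=\sum_ip_iy_i,\qquad p_i\propto\exp\big(y_i/\rho_0+\langle x_i,q\rangle\big).$$
Its gradient is $\nabla g(q)=X^\top(p_i(y_i-g(q)))_{i\le N}$. So a forward pass needs a product $Xq$, and a backward pass needs a product with $X^\top$. We restrict only these two operations.

**Definition 2.2.** A *$(k,B)$-procedure* sees all context labels and acts in rounds $t=0,1,\dots,k$.

- In an odd round, a *score round*, it chooses $B$ vectors $v\in\mathbb R^r$ and receives the products $Xv$.
- In an even round, an *aggregation round*, it chooses $B$ vectors $w\in\mathbb R^N$ and receives the products $X^\top w$.

Its choices and its prediction are arbitrary measurable functions of a random seed and of everything received so far. A *query-aware* procedure receives $x$ at the start. A *query-blind* procedure receives $x$ and $Xx$ after round $k$.

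Taking $T$ gradient steps on $B$ inputs each gives $k=2T$, for any loss, optimizer, MLP or adapter. Round 0 lets the procedure read $B$ examples for use as labeled training inputs. A final forward pass gives $k=2T+1$. In the blind case this covers every $\Gamma$ that is a multiple of the identity plus an update of rank at most $B$. Extra heads multiply $B$.

Define
$$\kappa=\begin{cases}k&\text{query-aware},\\ \lceil k/2\rceil&\text{query-blind},\end{cases}\qquad N_*=r\,(r/B)^{1/\kappa}.$$

### 2.3 Training algorithm

Let $\varphi(y)=\mathbf 1\{|y|>\tau+\max_{\sigma\in\mathcal S,|s|\le2}|\sigma(s)|\}$. Since $\varphi(\sigma(s)+\zeta)=1$ forces $|s|>2$,
$$\lambda(\sigma):=\mathbb E[\varphi(\sigma(s)+\zeta)(s^2-1)]>0\qquad(\sigma\neq0).$$
Consider the softmax layer $g_\varphi(q)=\sum_i\varphi(y_i)e^{\langle x_i,q\rangle}/\sum_ie^{\langle x_i,q\rangle}$. With bars denoting sample means, its Hessian at zero is
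$$M=\frac1N\sum_i(\varphi(y_i)-\bar\varphi)(x_i-\bar x)(x_i-\bar x)^\top=X^\top A_yX,$$
where $A_y$ depends only on the labels. Computing $Mq$ takes one score round and one aggregation round. For small $q$, it is the leading term of the gradient of the self-supervised objective $(g_\varphi(q)+g_\varphi(-q))/2$.

**Algorithm 1.** Let $B\ge3$, $n=\lfloor(B-1)/2\rfloor$ and $T=\lfloor k/2\rfloor$.

1. Choose $\hat\sigma\in\mathcal S$ whose label distribution is closest to the empirical one in Lévy distance.
2. Draw standard Gaussian $Z_1,Z_2\in\mathbb R^{r\times n}$. Put $J=[Z_1,Z_2,x]$ if query-aware and $J=[Z_1,Z_2]$ if query-blind.
3. Compute $MJ,\dots,M^TJ$. If $k$ is odd, also obtain $XM^TJ$.
4. Let $(v_1,v_2)$ be a top singular pair of $Z_1^\top M^\kappa Z_2$. With $q_i=Z_iv_i$, set
$$\hat s^2=\frac{|x^\top M^\kappa q_1|\,|x^\top M^\kappa q_2|}{\lambda(\hat\sigma)^\kappa\;q_1^\top M^\kappa q_2}.$$
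5. Output $\hat\sigma(\hat s)$, clipped at a slowly growing level. Output $0$ if the denominator vanishes.

## 3 Background

For even links, Nishikawa et al. (2025) obtain vanishing excess risk with a frozen layer, a fixed link and $\tilde O(r^3)$ examples. Kuwataka and Suzuki (2025) let the link vary. Their Stage I takes one self-distillation step with $N_1=\tilde\Omega(r^4)$ examples and $N_{new}=\tilde\Omega(r^4)$ synthetic queries, and it reaches overlap $1/\mathrm{polylog}$ with $\beta$. Stage II raises the overlap to $1-\epsilon$ in $\tilde\Theta(r^{3/2}/\epsilon)$ steps. Stage III fits the link.

The guarantee for TTT therefore asks for a longer context than the one for ICL. Deciding whether TTT can shorten the context requires a lower bound.

## 4 Main result

**Theorem 1.1 (Formal).** *Fix $k\ge1$ and let $1\le B\le r$. In both the query-aware and the query-blind setting:*

**(a)** *If $r\le N\le N_*/(\log r)^{18}$, every $(k,B)$-procedure has $\mathcal R\ge\mathcal R_0-o(1)$.*

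**(b)** *If $B\ge3$ and $N/N_*\to\infty$, Algorithm 1 is a $(k,B)$-procedure with $\mathcal R\to\tau$.*

**(c)** *If $N\ge r$, every unit vector $\hat u$ computed from rounds $0,\dots,k$ satisfies, with probability $1-o(1)$,*
$$\langle\hat u,\beta\rangle^2\le C(\log r)^{4k+5}\,\frac Br\Big(\frac Nr\Big)^{\lceil k/2\rceil}.$$

The proof is completed in Appendix F.

**(i) Separation from ICL.** The frozen model is a query-aware $(1,1)$-procedure. It needs $\tilde\Omega(r^2)$ examples even when the link is known. With $B=3$, one query-aware step and a forward pass lower the threshold to $r^{4/3}$, and two steps lower it to $r^{6/5}$. No fixed number of steps reaches $r^{1+o(1)}$ unless $B=r^{1-o(1)}$.

**(ii) The cost of self-distillation.** Stage I of Kuwataka and Suzuki is a $(2,O(N_{new}))$-procedure. For $N_1\ge r$, part (c) shows that any replacement for it needs $N_1N_{new}=\tilde\Omega(r^2)$. Their parameters have product $r^8$. Lemma E.1 matches the lower bound for $3\le N_{new}\le r$.

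**(iii) Prediction without feature recovery.** Let $k\ge2$, and let $N$ lie polynomially between the two thresholds. Query-aware Algorithm 1 then reaches the noise level. By (c), no vector computed from its rounds correlates with $\beta$. By the blind case of (a), those rounds are useless for a second, independent query.

### 4.1 Proof sketch

**Upper bound.** The matrix $M$ equals $\lambda\beta\beta^\top$ plus noise of norm about $\sqrt{r/N}$. With $B$ random probes, the spike in $M^\kappa$ becomes visible once $(N/r)^\kappa\gg r/B$. Query-aware training computes $x^\top M^{2T}q$ as $\langle M^Tx,M^Tq\rangle$. Query-blind training can multiply on one side only.

**Query-blind lower bound.** We reveal every $|\langle\beta,x_i\rangle|$, leaving $\beta$ and $N$ signs hidden. A score round multiplies the information about them by about $N/r$, and an aggregation round multiplies it by a polylogarithmic factor. A fresh query cannot be answered until this information is nearly $r$.

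**Query-aware lower bound.** Here we must exclude learning even one prescribed bit about $\beta$. We compare the transcript with pure noise by a second moment over two copies of the hidden variable. This moment involves the inner product of the two copies inside a subspace that the procedure chose adaptively. Bounding that inner product by its maximum would give $B^2$ in place of $B$.

Instead, Lemma B.2 uses hypercontractivity to dominate the adaptive kernel by a fixed noise kernel, in the positive semidefinite order. The choice of subspace disappears, and only a correlation parameter remains. Tracking it backward through the rounds yields the condition $B(N/r)^k\ll r$.

## 5 Conclusion

For even single-index tasks, we found the optimal context length for every fixed number of TTT steps and every batch size. Using the query during training halves the number of steps needed.

**Future work and limitation.** (i) The bounds differ by a polylogarithmic factor, and $k$ is fixed. (ii) Deep transformers in which all context tokens attend to one another fall outside Definition 2.2. (iii) Algorithm 1 uses the known subspace, a bounded label embedding and an explicit readout. We do not show that ordinary end-to-end training attains the same thresholds.

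## A Likelihood calculation

In Appendices A–D, $r$ is large and $r\le N\le r^2$. Set
$$\theta=\sqrt{N/r},\quad K=(k+1)B,\quad L=10\log r,\quad\delta=1/\log r,\quad\ell=(\log r)^4,\quad m_0=1/100.$$
Every application has $K=o(r)$. Define the scales
$$a_{-1}=e_{-1}=1,\qquad a_t=\ell^{t+1}\theta^{2\lfloor t/2\rfloor},\qquad e_t=\ell^{t+1}\theta^{2\lceil t/2\rceil}\qquad(t\ge0).$$
The letter $Z$ denotes a fresh standard Gaussian matrix.

**Side information.** Let $z=X\beta$. We reveal $\sigma$, the context noises and all $|z_i|$. These determine the labels, because $\sigma$ is even. We condition on them and on the seed, which includes $x$ for a query-aware procedure. We assume $\max_i z_i^2\le L$, which fails with probability $o(1)$. All estimates are uniform in the conditioned values.

What remains hidden is $\omega=(b,\varepsilon)$, where $b=\sqrt r\beta$ and $\varepsilon=\mathrm{sign}(z)$. Its law $\pi$ is uniform on $\sqrt r\,\mathbb S^{r-1}\times\{\pm1\}^N$. Given $\omega$, we have $X=z\beta^\top+Z(I-\beta\beta^\top)$. Let $\mathbb Q$ be the law of the transcript when $X$ is replaced by an independent standard Gaussian matrix.

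**One round.** Let $V$ and $W$ be the spans of the vectors chosen in score and aggregation rounds before round $t$. We may assume that the new vectors are orthonormal and orthogonal to the corresponding span. Write them as the columns of $V_{\rm new}$ or $W_{\rm new}$.

Let $W_t$ be the span of the aggregation vectors through round $t$. Let $H_t\subset\mathbb R^r$ be the span of the score vectors through round $t$ and the aggregation answers before round $t$. Both have dimension at most $K$ and are determined before round $t$ is answered.

The matrix $D=\Pi_W^\perp X\Pi_V$ is known to the procedure. Put
$$\gamma=\|\Pi_V^\perp\beta\|,\qquad\tilde\beta=\Pi_V^\perp\beta/\gamma,\qquad\tilde z=(\Pi_W^\perp z-D\beta)/\gamma .$$
Given $\omega$ and the past, $\Pi_W^\perp X\tilde\beta=\tilde z$. By Gaussian conditioning, the block of $X$ on $W^\perp\otimes(V+\mathbb R\beta)^\perp$ is still standard Gaussian. The new part of the answer is therefore
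$$Y=c\,\alpha^\top+Z(I-\alpha\alpha^\top)^{1/2},\qquad(c,\alpha)=\begin{cases}(\tilde z,\;V_{\rm new}^\top\tilde\beta)&\text{score round},\\(W_{\rm new}^\top\tilde z,\;\tilde\beta)&\text{aggregation round},\end{cases}\tag{1}$$
in orthonormal coordinates of $W^\perp$ or $V^\perp$. Its number of rows $n_Y$ is at most $N$ in a score round and at most $K$ in an aggregation round. Under $\mathbb Q$, $Y$ is standard Gaussian.

**Lemma A.1.** *The posterior of $\omega$ before round $t$ is answered is invariant under orthogonal maps of $b$ that fix $H_t$ pointwise.*

*Proof.* The prior is invariant. In a score round, the law of $Y$ depends on $b$ only through $\Pi_{H_t}b$, so invariance persists. In an aggregation round, the joint law of $(\omega,Y)$ is invariant when such a map acts on $b$ and on the rows of $Y$. Hence the law given $Y$ is almost surely invariant under the subgroup fixing those rows. ∎

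Primes will refer to a second copy $\omega'$. Define
$$\rho=\langle\alpha,\alpha'\rangle,\qquad\mathcal K=(1-\rho^2)^{-n_Y/2}\exp|\rho\langle c,c'\rangle|\ \ge1,\qquad\mu^2[p]=\iint p\,d\mu\,d\mu.$$

**Lemma A.2.** *Let $\mu$ be a finite measure with $\mu^2[\mathcal K]<\infty$, and generate $Y$ by (1). The joint measure of $(\omega,Y)$ has the form $\mu_Y(d\omega)\,\mathbb Q(dY)$, and*
$$\mathbb E_{\mathbb Q}[\mu_Y\otimes\mu_Y]\le\mathcal K\cdot(\mu\otimes\mu).$$

*Proof.* The law (1) is singular when $\|\alpha\|=1$, so we smooth it. Replacing $Y$ by $sY+\sqrt{1-s^2}Z$, with $0<s<1$, replaces $\alpha$ by $s\alpha$. By Mehler's formula, the smoothed likelihood ratios of $\omega$ and $\omega'$ have inner product
$$(1-\varrho^2)^{-n_Y/2}\exp\frac{2\varrho\langle c,c'\rangle-\varrho^2(\|c\|^2+\|c'\|^2)}{2(1-\varrho^2)},\qquad\varrho=s^2\rho .$$
The exponent is at most $\varrho\langle c,c'\rangle$, so this is at most $\mathcal K$.

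The smoothed marginals of $Y$ are thus bounded in $L^2(\mathbb Q)$. Their weak limit has an $L^2$ density, and disintegration gives $\mu_Y$. For a measurable set $E$, the smoothed versions of $Y\mapsto\mu_Y(E)$ converge to it in $L^2$. This proves the inequality on rectangles $E\times E'$, and hence on all measurable sets. ∎

**Truncation.** Each lower bound chooses sets $\mathcal G_t$ of hidden variables. They are determined before round $t$ is answered and have the invariance of Lemma A.1. We declare $\mathcal G_t$ empty unless
$$\|D\|\le2\sqrt{NL}.\tag{2}$$
Condition (2) holds with probability $1-o(1)$, since $\|D\|\le\|X\|\le\sqrt{NL}+\|Z\|$. Define
$$\mu_{-1}=\pi,\qquad\bar\mu_t=\mathbf 1_{\mathcal G_t}\mu_{t-1},\qquad\mu_t=(\bar\mu_t)_Y .$$
Then $\mu_t\,d\mathbb Q$ is the joint law of $\omega$ and the transcript, restricted to $\mathcal G_0\cap\dots\cap\mathcal G_t$. In each application we check that, $\bar\mu_t$-almost everywhere,
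$$\|\Pi_{H_t}\beta\|^2\le1/8,\qquad\text{and}\qquad\|c\|^2\le m_0r\ \text{ in aggregation rounds}.\tag{3}$$
In particular $\gamma^2\ge7/8$. Lemma B.3 then supplies the integrability needed in Lemma A.2.

## B Noise kernels

For kernels, $p\preceq q$ means that $q-p$ is positive semidefinite (PSD). This implies $\mu^2[p]\le\mu^2[q]$ for every finite $\mu$. By the Schur product theorem, the order is preserved under products and exponentials of PSD kernels. Expanding in power series gives the following rule. If $\Phi\succeq0$, $p_i\succeq0$ and $\sum|s_i|p_i\preceq q$, then
$$\mu^2\big[\Phi\,e^{\sum s_ip_i}\big]\le\mu^2[\Phi\,e^q].\tag{4}$$

The hidden variable has a sphere side, $v=b$ with dimension $n=r$, and a cube side, $v=\varepsilon$ with $n=N$. On either side define
$$\Psi_m(v,v')=\exp\big(m\langle v,v'\rangle-n\Lambda(m)\big),\qquad\Lambda(m)=\begin{cases}\max_{|s|<1}\{ms+\frac12\log(1-s^2)\}&\text{sphere},\\\log\cosh m&\text{cube}.\end{cases}$$
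In both cases $\Lambda$ is even and nonnegative, $0\le\Lambda''\le1$, and $m/2\le\Lambda'(m)\le m$ on $[0,1]$.

Let $\mathsf T_\varrho$ be the density of a $\varrho$-correlated pair relative to an independent pair, for the standard Gaussian measure or for the uniform measure on the cube. Direct substitution shows that $\Psi_m=\mathsf T_{\Lambda'(m)}$, where the Gaussian kernel is restricted to the sphere. The eigenvalues of $\mathsf T_\varrho$ are the powers of $\varrho$, in a basis that does not depend on $\varrho$. Hence
$$1\preceq\Psi_m\preceq\Psi_{m'}\qquad(0\le m\le m').$$

**Lemma B.1.** *On either side, $\pi^2[\Psi_m]\le C$ for $0\le m\le1$.*

*Proof.* On the cube the value is $1$. On the sphere, $s=\langle\beta,\beta'\rangle$ has density at most $\sqrt r(1-s^2)^{(r-3)/2}$. Strong concavity gives $ms+\frac12\log(1-s^2)\le\Lambda(m)-(s-\Lambda'(m))^2/2$. The integral is therefore at most $e^3\sqrt{2\pi r/(r-3)}$. ∎

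The next lemma removes adaptivity, because its right side does not depend on $A$.

**Lemma B.2.** *There is an absolute constant $C_0$ such that the following holds on either side. If $0\le m\le1/C_0$, $0\preceq A\preceq mI$ and $\operatorname{rank}A\le K'$, then*
$$\Psi_m(v,v')\,e^{v^\top Av'}\preceq e^{C_0K'm^2}\,\Psi_{C_0m}(v,v').$$

*Proof.* Let $\nu$ be the standard Gaussian measure or the uniform measure on the cube, and put $\varrho=\Lambda'(m)\le m$. It suffices to compare quadratic forms of the kernels $\mathsf T$ on bounded functions $f$. A continuous PSD kernel on $\mathbb R^r$ remains PSD on the sphere.

Draw $v\sim\nu$. Observe $o=(o_1,o_2)$, where $o_1$ is a $\sqrt\varrho$-correlated copy of $v$ and $o_2=A^{1/2}v+\mathcal N(0,I)$. Let $l_v$ be the density of $o$ given $v$ relative to $\mathbb M=\nu\otimes\mathcal N(0,I)$, and let $\bar l=\mathbb E_vl_v$. Then $\mathbb E_{\mathbb M}[l_vl_{v'}]=\mathsf T_\varrho(v,v')e^{v^\top Av'}$. The quadratic form of this kernel at $f$ is
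$$\mathbb E_{\mathbb M}\big(\mathbb E_v[fl_v]\big)^2=\mathbb E\big[\bar l(o)\,\mathbb E[f\mid o]^2\big]\le(\mathbb E_{\mathbb M}\bar l^{\,3})^{1/2}\,\big\|\mathbb E[f\mid o]\big\|_4^2 .$$

*First factor.* We have $\mathbb E_{\mathbb M}\bar l^{\,3}=\mathbb E\exp\sum_{i<j}v_i^\top Av_j$, where $v_1,v_2,v_3$ are independent draws of $v$ given $o_1$. By Hölder's inequality this is at most $\mathbb Ee^{3v^\top Av'}$ for a $\varrho$-correlated pair. Given $v$, the vector $v'-\varrho v$ is centered and $1$-subgaussian. With $\Pi$ the projection onto the range of $A$,
$$\mathbb Ee^{3v^\top Av'}\le\mathbb Ee^{3\varrho v^\top Av+\frac92\|Av\|^2}\le\mathbb Ee^{8m^2\|\Pi v\|^2}\le(1-16m^2)^{-K'/2}.$$
The last step writes $e^{8m^2\|\Pi v\|^2}=\mathbb E_ge^{4m\langle g,\Pi v\rangle}$ for a standard Gaussian $g$ and uses that $v$ is $1$-subgaussian.

*Second factor.* Since $A\preceq mI$, we can generate $o_2$ from $o_3=\sqrt m\,v+\mathcal N(0,I)$ by a linear map and added noise. By Jensen's inequality it suffices to bound $\|\mathbb E[f\mid o_1,o_3]\|_4^2$.

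In the Gaussian case, $(o_1,o_3)$ has a sufficient statistic that is an $s$-correlated copy of $v$ with $s^2\le3m$. Lemma G.1(i) gives the bound $\langle f,\mathsf T_{9m}f\rangle$.

On the cube, the conditional expectation is $\sum_S\hat f(S)\prod_{i\in S}\eta_i$, where
$$\eta_i=\tanh\big(o_{1i}\operatorname{artanh}\sqrt\varrho+\sqrt m\,o_{3i}\big).$$
These variables are independent and symmetric, with $\|\eta_i\|_4^2=O(m)$. Lemma G.1(ii) gives the bound $\langle f,\mathsf T_{O(m)}f\rangle$.

Since $\Lambda'(C_0m)\ge C_0m/2$, a large $C_0$ covers both cases. ∎

**Lemma B.3.** *Assume (3). Let $\Phi=\Psi_m(b,b')\Psi_{m'}(\varepsilon,\varepsilon')$ with $0\le m\le m_0$ and $m'\ge0$. Then*
$$\bar\mu_t^2[\Phi\,\mathcal K\,\mathbf 1_{|\rho|>1/2}]\le e^{-m_0r}\,\bar\mu_t^2[\Phi].$$

*Proof.* In a score round $|\rho|\le1/7$, so consider an aggregation round. Condition on $\varepsilon,\varepsilon'$ and on the components of $b,b'$ in $H_t$. By Lemma A.1, $\rho=\rho_1+\rho_2s$, where $s$ is a coordinate of a uniform unit vector in dimension at least $r-K$. Here $|\rho_1|\le1/8$, $\rho_2\ge7/8$ and $|\rho_1|+\rho_2\le1$.

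Thus $1-\rho^2\ge\frac7{16}(1-s^2)$, and $|\rho|>1/2$ forces $|s|>3/8$. The conditional mean of $(1-\rho^2)^{-K/2}\mathbf 1_{|\rho|>1/2}$ is at most
$$2\sqrt r\,(16/7)^{K/2}(55/64)^{(r-2K-3)/2}\le e^{-3m_0r}.$$
Each of $\Psi_m(b,b')$ and $e^{|\rho\langle c,c'\rangle|}$ is at most $e^{m_0r}$. Finally, $\Psi_{m'}(\varepsilon,\varepsilon')\preceq\Phi$. ∎

## C Weak recovery and query-blind prediction

Put $S=Ke_k$ and $\Phi_*=\Psi_{m_0}(b,b')\Psi_{m_0}(\varepsilon,\varepsilon')$. In this appendix we use
$$\mathcal G_t=\{\|\Pi_{H_t}b\|^2\le LKe_{t-1},\ \ \|\Pi_{W_t}z\|^2\le L^2Ke_{t-1}\}.$$

**Lemma C.1.** *Suppose $S\le r/L$. Then $\mathbb E_{\mathbb Q}\mu_t^2[\Phi_*]\le Ce^{Ke_t}$ for $-1\le t\le k$, and all the $\mathcal G_t$ hold with probability $1-o(1)$. Every unit vector $\hat u$ computed from the transcript satisfies $\langle\hat u,\beta\rangle^2\le LS/r$ with probability $1-o(1)$.*

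*Proof.* If $t'$ is the latest completed score round, then (2) and $\mathcal G_{t'}$ give
$$\|D\beta\|^2\le4L^2\theta^2Ke_{t'-1}\le Ke_{t'}.\tag{5}$$
Before the first score round, $D=0$.

In a score round, $|\rho|\le2LKe_{t-1}/r$ and $\|c\|^2\le18NL$. Hence $\log\mathcal K\le38L^2\theta^2Ke_{t-1}$. In an aggregation round, (5) gives $\|c\|^2\le5L^2Ke_{t-1}$. Hence $\log\mathcal K\le6L^2Ke_{t-1}$ when $|\rho|\le1/2$.

Both bounds on $\log\mathcal K$ are at most $Ke_t/4$, and (3) holds because $S=o(r)$. Lemmas A.2 and B.3 give
$$\mathbb E_{\mathbb Q}\mu_t^2[\Phi_*]\le(e^{Ke_t/4}+1)\,\mathbb E_{\mathbb Q}\mu_{t-1}^2[\Phi_*].$$
The first claim follows by induction from Lemma B.1.

Now let $0\preceq A\preceq I$ act on either side, have rank at most $K$, and depend on the transcript through round $t$. With $c_0=m_0/C_0$, Lemma B.2 gives $e^{c_0v^\top Av'}\preceq e^{CK}\Phi_*$.

A $1/2$-net partitions the range of $A$ into at most $5^K$ cones, within each of which all angles are at most $60^\circ$. Split the event $E=\{v^\top Av>LKe_t\}$ according to the cone containing $A^{1/2}v$. By Cauchy–Schwarz,
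$$\mu_t(E)^2\le5^Ke^{-c_0LKe_t/2}\,\mu_t^2[e^{c_0v^\top Av'}].$$
Therefore $\mathbb E_{\mathbb Q}\mu_t(E)=o(1)$. Apply this to $A=\Pi_{H_{t+1}}$, to $A=\mathrm{diag}(|z|)\Pi_{W_{t+1}}\mathrm{diag}(|z|)/L$, and at $t=k$ to $A=\hat u\hat u^\top$. ∎

**Lemma C.2.** *Consider a query-blind procedure under the hypothesis of Theorem 1.1(a). Let $F:\mathbb R\to[0,1]$, and let $G\in[0,1]$ be a function of the transcript, $x$ and $Xx$. Then*
$$\mathbb E[F(\langle\beta,x\rangle)\,G]=\mathbb E_{s\sim\mathcal N(0,1)}F(s)\cdot\mathbb EG+o(1).$$

*Proof.* The hypothesis gives $S\le Cr/(\log r)^6$ and $N\le r^2/(\log r)^{18}$. Let $\nu$ be $\mu_k$ normalized to a probability measure. Since the transcript has density $\mu_k(1)$ on the good event,
$$\mathbb P\big(\text{all }\mathcal G_t\text{ hold},\ \nu^2[\Phi_*]>e^{3S}\big)\le e^{-3S/2}\,\mathbb E_{\mathbb Q}\sqrt{\mu_k^2[\Phi_*]}=o(1).$$
So we may assume $\nu^2[\Phi_*]\le e^{3S}$, and also (2) after round $k$.

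*The signs remain hidden.* Let $f$ be the density of $\varepsilon$ under $\nu$. Put $g=\mathsf T_{\sqrt{\tanh m_0}}f$, so that $\mathbb Eg=1$ and $\mathbb Eg^2\le e^{3S}$. For $0\le m\le m_0$ and $\vartheta=\tanh m/\tanh m_0$, Lemma G.1(i) and Jensen's inequality give
$$\nu^2[\Psi_m(\varepsilon,\varepsilon')]=\|\mathsf T_{\sqrt\vartheta}\,g\|_2^2\le\|g\|_{1+\vartheta}^2\le(\mathbb Eg^2)^{2\vartheta}\le e^{CmS}.\tag{6}$$

*The vector $Xx$ adds nothing.* Treat it as one more score round. Its direction is uniform in $V^\perp$ and independent of $\omega$, so $\alpha^2\le L/r$ with probability $1-o(1)$. When both copies satisfy this bound,
$$\log\mathcal K\le\frac{NL^2}{r^2}+\frac{2L}r|q|,\qquad 0\preceq q:=\gamma\gamma'\langle c,c'\rangle\preceq2L\langle\varepsilon,\varepsilon'\rangle+2\langle D\beta,D\beta'\rangle .$$
Apply (4), (5) and (6) with $m=4L^2/(\delta r)$. The integral of $\mathcal K^{1/\delta}$ over such pairs is at most
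$$2\exp\Big(\frac{NL^2}{\delta r^2}+\frac{4LS}{\delta r}+\frac{Nm^2}2+CmS\Big)=O(1).$$
Since $\mathcal K-1\le\delta\mathcal K^{1/\delta}$, the integral of $\mathcal K-1$ is $O(\delta)$.

Apply Lemma A.2 to the measure $F(\langle\beta,x\rangle)\mathbf 1_{\alpha^2\le L/r}\,\nu$. The resulting density of $Y$ has variance $O(\delta)$. So the conditional mean of $FG$, given the transcript and $x$, equals $\int F\,d\nu\cdot\mathbb E_{\mathbb Q}G$ up to an error with expectation $o(1)$. Here $\mathbb E_{\mathbb Q}$ averages over $Y$ only. The same holds with $F=1$.

*The vector $x$ adds nothing.* By Hermite expansion, $\int F(\langle\beta,x\rangle)\,d\nu$ has mean $\mathbb EF(s)$ over $x$ and variance at most $\nu^2[|\langle\beta,\beta'\rangle|]$. The square of this bound is at most the top eigenvalue of $\int\beta\beta^\top d\nu$. That eigenvalue has mean $o(1)$, by Lemma C.1 applied to a top eigenvector. ∎

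## D Query-aware prediction

Assume the query-aware hypothesis of Theorem 1.1(a). For round $t$, abbreviate $a=a_{t-1}$ and $e=e_{t-1}$, and define the PSD kernel
$$\chi=\frac{b^\top\Pi_{H_t}b'}{a}+\frac{z^\top\Pi_{W_t}z'}{Le}+\frac{K\langle\beta,\beta'\rangle}{a}.$$
In this appendix we use $\mathcal G_t=\{\chi(\omega,\omega)\le K/\delta\}$. Then $|\chi|\le K/\delta$ on $\mathcal G_t\times\mathcal G_t$. Set
$$\Phi_{t,h}=\Psi_{h/a_t}(b,b')\,\Psi_{h/e_t}(\varepsilon,\varepsilon'),\qquad\eta_0=\frac{\ell^t\theta^t}{\sqrt r},\qquad\eta=\frac{18L}{\delta^2}\eta_0 .$$
For $0\le t\le k$, the hypothesis gives
$$\eta^2K/\delta\le C(\log r)^{8k+7-18k}=o(1).\tag{7}$$

**Lemma D.1.** *For $-1\le t\le k$ and $0\le h\le1$,*
$$\mathbb E_{\mathbb Q}\mu_t^2[\Phi_{t,h}]\le Ce^{Kh^2}.\tag{8}$$
*For $t\ge0$, moreover, $\mathbb E_{\mathbb Q}\mu_{t-1}(\mathcal G_t^c)=o(1)$ and $\mathbb E_{\mathbb Q}\bar\mu_t^2[\mathcal K-1]=o(1)$.*

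*Proof.* Lemma B.1 gives (8) for $t=-1$. Assume (8) for $t-1$.

**Step 1: removing the adaptive subspaces.** Let $\Pi$ be a uniformly random projection of rank $K$ in $\mathbb R^r$. Jensen's inequality gives the pointwise bound $e^{hK\langle\beta,\beta'\rangle/a}\le\mathbb E_\Pi e^{hb^\top\Pi b'/a}$. Apply Lemma B.2 on each side, with rank at most $2K$, and then the induction hypothesis. For an absolute constant $C_1$,
$$\mathbb E_{\mathbb Q}\mu_{t-1}^2[\Phi_{t-1,h}\,e^{h\chi}]\le Ce^{C_1Kh^2}\qquad(0\le h\le1/C_1).\tag{9}$$
The integrand is nonnegative, so (9) also holds with $\bar\mu_t$ in place of $\mu_{t-1}$.

**Step 2: the truncation loses little mass.** Write the first two terms of $\chi$ as $\langle\psi,\psi'\rangle$ with $\psi(\omega)\in\mathbb R^{2K}$. We have $\Phi_{t-1,h}e^{h\chi}\succeq h^2\langle\psi,\psi'\rangle^2/2$. Taking $h=1/(C_1\sqrt K)$ in (9) gives
$$\mathbb E_{\mathbb Q}\Big\|\int\psi\psi^\top d\mu_{t-1}\Big\|_F^2\le CK .$$
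The trace is at most $\sqrt{2K}$ times the Frobenius norm. Hence $\mathbb E_{\mathbb Q}\int\chi(\omega,\omega)\,d\mu_{t-1}\le CK$. Markov's inequality and the bound on the failure of (2) give $\mathbb E_{\mathbb Q}\mu_{t-1}(\mathcal G_t^c)\le C\delta+o(1)$.

**Step 3: bounding the likelihood kernel.** Call the cube the *active side* in a score round, and the sphere in an aggregation round. Let $n$ be its dimension, and put $u=\langle v,v'\rangle/\sqrt n$ on that side. Define the PSD kernels $p=\gamma\gamma'\rho$ and $q=\gamma\gamma'\langle c,c'\rangle$.

In a score round, $a=\ell^t\theta^{t-1}$. By (1) and (2),
$$p\preceq\frac{a\chi}r,\qquad q\preceq2L\sqrt N\,u+8L\theta^2a\chi,\qquad\text{so}\qquad pq+n_Yp^2\preceq2L\eta_0\chi u+9L\eta_0^2\chi^2 .$$
In an aggregation round, $e=\ell^t\theta^t\ge a$, and either $e=\theta^2a$ or $D=0$. Therefore
$$p\preceq\frac u{\sqrt r},\qquad Kp\preceq a\chi,\qquad q\preceq8Le\chi,\qquad\text{so}\qquad pq+n_Yp^2\preceq9L\eta_0\chi u .$$
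On $\mathcal G_t$ we have $\|\Pi_{H_t}b\|^2\le aK/\delta$, and in an aggregation round $q(\omega,\omega)\le8LeK/\delta$. Both are at most $r\eta^2K/\delta=o(r)$, which verifies (3).

When $|\rho|\le1/2$, we have $\log\mathcal K\le2|pq|+2n_Yp^2$. Using $e^{|s|}\le e^s+e^{-s}$ and (4),
$$\bar\mu_t^2\big[\Phi_{t,h}\,\mathcal K^{1/\delta^2}\mathbf 1_{|\rho|\le1/2}\big]\le2\,\bar\mu_t^2\big[\Phi_{t,h}\,e^{\eta\chi u+\eta^2\chi^2}\big].\tag{10}$$

**Step 4: returning to the previous round.** The active factor of $\Phi_{t,h}$ is $\Psi_m$ with $m=h/e_t$. Put $u_0=\sqrt n\,\Lambda'(m)\in[0,\sqrt n\,m]$. Since $\Lambda''\le1$, for every real $j$,
$$\Psi_m\,e^{j(u-u_0)}\le e^{j^2/2}\,\Psi_{m+j/\sqrt n}.$$
For any real $s$, one of the two neighboring integers $j$ satisfies $s(u-u_0)\le j(u-u_0)$. Both satisfy $s^2\le4js-2j^2+2$. Taking $s=\eta\chi$ gives the pointwise bound
$$\Psi_m\,e^{\eta\chi u+\eta^2\chi^2}\le8\sum_{|j|\le1+\eta K/\delta}e^{-3j^2/2}\,\Psi_{m+j/\sqrt n}\;e^{(u_0+4j)\eta\chi}.\tag{11}$$

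Let $\iota=18L/(\delta^2\ell)$, so that $1/\ell\le\iota=o(1)$. In both types of round, $\eta\sqrt n=\iota e_t$. Put $h_j=\iota h+4\eta|j|$. Then
$$|(u_0+4j)\eta|\le h_j,\qquad|m+j/\sqrt n|\le\frac{h+\eta|j|/\iota}{e_t}\le\frac{h_j}{\max(a,e)}.$$
The scale of the inactive side grows by the factor $\ell$ in this round, so its parameter is also at most the corresponding parameter of $\Phi_{t-1,h_j}$. By (7), $h_j=o(1)$ throughout the sum, and $C_1Kh_j^2\le Kh^2+j^2$.

Multiply (11) by the inactive factor and integrate. Rule (4) and the evenness of $\Lambda$ let us replace negative parameters by their absolute values. Monotonicity in the PSD order and (9) then give
$$\mathbb E_{\mathbb Q}\bar\mu_t^2\big[\Phi_{t,h}\,\mathcal K^{1/\delta^2}\mathbf 1_{|\rho|\le1/2}\big]\le C\sum_{j\in\mathbb Z}e^{-3j^2/2}e^{Kh^2+j^2}\le Ce^{Kh^2}.\tag{12}$$

**Step 5: conclusion.** We have $\Phi_{t,h}\preceq\Phi_{t-1,h}$. By Lemma B.3 and the induction hypothesis, pairs with $|\rho|>1/2$ contribute at most $Ce^{Kh^2-m_0r}$ to $\mathbb E_{\mathbb Q}\bar\mu_t^2[\Phi_{t,h}\mathcal K]$. Together with (12), $\mathcal K\ge1$ and Lemma A.2, this proves (8).

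For the last claim, take $h=0$ and use $\mathcal K-1\le\delta^2\mathcal K^{1/\delta^2}$ on $\{|\rho|\le1/2\}$. This gives $\mathbb E_{\mathbb Q}\bar\mu_t^2[\mathcal K-1]\le C\delta^2+Ce^{-m_0r}$. ∎

**Lemma D.2.** *Uniformly over functions $F(\omega)\in[0,1]$ and functions $G\in[0,1]$ of the transcript,*
$$\mathbb E[FG]=\mathbb EF\cdot\mathbb EG+o(1).$$

*Proof.* Under $\mathbb Q$, the conditional mean of $\int F\,d\mu_t$ given the past is $\int F\,d\bar\mu_t$. Lemmas A.2 and D.1 give
$$\mathbb E_{\mathbb Q}\Big(\int F\,d\mu_t-\int F\,d\bar\mu_t\Big)^2\le\mathbb E_{\mathbb Q}\bar\mu_t^2[\mathcal K-1]=o(1).$$
Each truncation changes the integral by $o(1)$ in $L^1(\mathbb Q)$. Summing over the rounds, $\mathbb E_{\mathbb Q}|\int F\,d\mu_k-\mathbb EF|=o(1)$. The truncated event has probability $1-o(1)$, so $\mathbb E[FG]=\mathbb EF\cdot\mathbb E_{\mathbb Q}G+o(1)$. The case $F=1$ gives $\mathbb E_{\mathbb Q}G=\mathbb EG+o(1)$. ∎

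## E Analysis of Algorithm 1

**Lemma E.1.** *Under the hypothesis of Theorem 1.1(b), Algorithm 1 is a $(k,B)$-procedure, and $\hat\sigma(\hat s)-\sigma(\langle\beta,x\rangle)\to0$ in probability. For even $k$, the query-blind version also yields a unit vector whose squared overlap with $\beta$ tends to one in probability.*

*Proof.* **Rounds.** The matrix $J$ has at most $B$ columns. In the query-aware case,
$$J^\top M^{2T}J=(M^TJ)^\top(M^TJ),\qquad J^\top M^{2T+1}J=(XM^TJ)^\top A_y(XM^TJ).$$
In the query-blind case with $k=2T$, the matrix $M^\kappa J$ is known. With $k=2T+1$, we use $v^\top M^\kappa J=(Xv)^\top A_y(XM^TJ)$, where $v$ is $x$ or a column of $J$. Hence every quantity in step 4 is available.

**The link.** The label distribution determines the distribution of $\sigma(s)$, because the characteristic function of the noise vanishes only on a discrete set. If $\sigma$ is even with a positive leading coefficient, then for all large $t$ the value $\sigma(t)$ is the upper $\mathbb P(|s|>t)$-quantile of that distribution. This determines $\sigma$. The case of a negative leading coefficient is symmetric.

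The map from the compact set $\mathcal S$ to label distributions is thus continuous and injective. It follows that $\hat\sigma\to\sigma$ in probability. Also $\lambda(\hat\sigma)\to\lambda:=\lambda(\sigma)$, since the labels have no atoms.

**The feature.** Lemma G.2 and $\|\bar x\|=O_P(1/\theta)$ give $M=\lambda\beta\beta^\top+\Delta$ with $\|\Delta\|=O_P(1/\theta)$, where $\theta=\sqrt{N/r}\to\infty$. Write $M^\kappa=\lambda^\kappa\beta\beta^\top+E$. In the expansion of $E$, every term other than $\Delta^\kappa$ has rank at most one. Hence
$$\|E\|=o_P(1),\qquad\|E\|_F=O_P(\sqrt r\,\theta^{-\kappa}+\theta^{-1})=o_P(\sqrt n).$$
Lemma G.2 gives $\|EZ_i\|=o_P(\sqrt n)$. Applied again with $Z_2$ fixed, it gives $\|Z_1^\top EZ_2\|=o_P(n)$. Therefore
$$\lambda^\kappa\|Z_1^\top\beta\|\|Z_2^\top\beta\|-o_P(n)\le q_1^\top M^\kappa q_2=\lambda^\kappa\langle\beta,q_1\rangle\langle\beta,q_2\rangle+o_P(n).$$
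Each $\|Z_i^\top\beta\|/\sqrt n$ is bounded away from zero and infinity in probability, even if $n$ is bounded. The display shows that the same is true of $|\langle\beta,q_i\rangle|/\sqrt n$. Since $\|Eq_i\|=o_P(\sqrt n)$, the direction of $M^\kappa q_i$ converges to $\pm\beta$. This proves the overlap claim.

The query is independent of $(E,q_1,q_2)$, so
$$x^\top M^\kappa q_i=\lambda^\kappa\langle\beta,x\rangle\langle\beta,q_i\rangle+o_P(\sqrt n).$$
Substituting into step 4 gives $\hat s^2=\langle\beta,x\rangle^2+o_P(1)$. Both $\hat\sigma$ and $\sigma$ are even, so the claim follows. ∎

## F Proof of Theorem 1.1

**(a)** Fix $\sigma$ and $t\in\mathbb R$. Let
$$F=\mathbb P_\zeta\big(\sigma(\langle\beta,x\rangle)+\zeta\le t\big),\qquad\bar F(t)=\mathbb EF,\qquad G=\mathbf 1\{f\le t\}.$$
We claim that $\mathbb E[FG]=\bar F(t)\,\mathbb EG+o(1)$. In the query-blind case this is Lemma C.2. In the query-aware case, apply Lemma D.2 given $x$. Here $\mathbb E[F\mid x]\to\bar F(t)$ in probability, because $\|x\|^2/r\to1$ and the limiting label distribution has no atoms.

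It follows that
$$\mathbb P(\mathbf 1\{y\le t\}\ne G)=\bar F(t)(1-\mathbb EG)+(1-\bar F(t))\mathbb EG+o(1)\ge\min\{\bar F(t),1-\bar F(t)\}-o(1).$$
Now $|f-y|=\int|\mathbf 1\{y\le t\}-\mathbf 1\{f\le t\}|\,dt$, and $\int\min\{\bar F,1-\bar F\}\,dt$ is the risk of the median. Fatou's lemma in $t$ and $\sigma$ gives $\liminf\mathcal R\ge\mathcal R_0$.

**(b)** With clipping at a fixed level $R$, Lemma E.1 and bounded convergence give
$$\limsup\mathcal R\le\tau+\mathbb E(|\sigma(s)|-R)_+ .$$
Letting $R$ grow slowly enough with $r$ gives $\mathcal R\to\tau$.

**(c)** If $Ke_k>r/L$, the asserted bound exceeds one for a suitable $C$. Otherwise $N\le r^2$ and $K=o(r)$, and Lemma C.1 applies. ∎

## G Additional lemmas

**Lemma G.1** (Bonami and Nelson; see O'Donnell, 2014, Chapters 9–11).

*(i) For the Gaussian measure or the uniform measure on the cube, $\|\mathsf T_sf\|_q\le\|f\|_p$ whenever $1\le p\le q$ and $s^2(q-1)\le p-1$, with $0\le s\le1$.*

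*(ii) If the $\eta_i$ are independent and symmetric with $\|\eta_i\|_4\le s$, then*
$$\Big\|\sum_Sf_S\prod_{i\in S}\eta_i\Big\|_4^2\le\sum_S(3s^2)^{|S|}f_S^2.$$

Part (ii) follows by induction on the number of variables from $\mathbb E(f_0+\eta f_1)^4\le(\|f_0\|_4^2+3s^2\|f_1\|_4^2)^2$, where $\eta$ is independent of $(f_0,f_1)$.

**Lemma G.2** (Vershynin, 2018, Chapters 4 and 7; Halko et al., 2011, Proposition 10.1). *Let $N\ge r$.*

*(i) An $N\times r$ standard Gaussian matrix has norm at most $3\sqrt N$ with probability $1-e^{-\Omega(N)}$.*

*(ii) For $N$ i.i.d. vectors in $\mathbb R^r$ with bounded subgaussian norm, the empirical second-moment matrix is within $O_P(\sqrt{r/N})$ of its mean in operator norm.*

*(iii) If $Z$ is standard Gaussian with $n$ columns and $A$ is fixed, then $\mathbb E\|AZ\|\le\|A\|_F+\sqrt n\|A\|$.*
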